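\documentclass[pre,11pt,aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\sT}{\mathsf T}
\newcommand{\sX}{\mathsf X}
\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sq}{\mathsf s}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bE}{\mathbf E}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Gordon--Haus Law for the Low-Noise Spectral Efficiency\\ of the Ablowitz--Ladik Channel with White Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kazakopoulos and Moustakas argued that Gordon--Haus jitter makes the spectral efficiency of the nonlinear Schr\"odinger channel with white input rise to a peak and then fall with power. We prove their law for the integrable lattice model used in their simulations, the focusing Ablowitz--Ladik equation. The input is its invariant white noise, with normalized power $p\le 1/99$. The amplifier noise tends to zero first, and the estimates hold for all sufficiently long blocks. A link of normalized length $L\ge1$ with $K\ge2$ amplifiers then loses $\log(1+Lp^2)$ nats per sample relative to the linear channel, even with an optimal receiver. The error is $O(\log K+\log\log(1/p))$, and it is $O(\log K)$ once $Lp^2\ge2\log^2(1/p)$. The proof determines the order of the singular values of the Jacobian of the flow, apart from a small fraction of them. It rests on a change of variables that represents a typical soliton of white noise as a Darboux transformation of white noise.
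\end{abstract}

\maketitle

\section{Introduction}

The rates achieved over an optical fiber increase with launch power up to a point and then decline. Such curves are usually lower bounds on the mutual information, computed for a particular receiver. They leave open whether the information is lost in the fiber or only missed by the receiver.

For the nonlinear Schr\"odinger equation
\begin{equation}\label{nls}
iA_z+\tfrac12\beta_2A_{tt}+\gamma|A|^2A=\text{noise},
\end{equation}
Kazakopoulos and Moustakas \cite{KM} reduced this question, at low noise, to the determinant of a covariance matrix. They considered white input of power $P$ and bandwidth $B$ over a distance $z$. From simulations and a simplified covariance, they concluded that the loss relative to the linear channel is small when $z(\gamma P)^2/(\beta_2B^2)$ is small, and is about the logarithm of this number when it is large. They attributed the loss to the Gordon--Haus effect \cite{GH}: noise changes the velocity of a soliton, and propagation turns this into a timing error.

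For separated solitons that mechanism is elementary. A white signal, however, is a dense gas of overlapping solitons, and the noise on each one displaces all those it meets. The determinant must be controlled per sample as the block grows, although the scattering transform is nonlocal and its operator is not normal. We do this for the integrable discretization of \eqref{nls}.

\subsection{Summary of Prior Work}

Peaked lower bounds appear in \cite{MS,Ess}, and their scope is examined in \cite{SF}. The upper bound $\log(1+\mathrm{SNR})$ for the discretized channel \cite{YKK} does not detect the nonlinearity. Perturbative corrections to the mutual information are computed in \cite{TRT}. Stronger limitations are known without dispersion \cite{Kr} and for a split-step model with a fixed number of steps \cite{Y}. With many steps, the capacity of that model grows at least as $\frac12\log\mathrm{SNR}$ \cite{SY}. We know of no earlier proof of the law proposed in \cite{KM}, in the continuum or on a lattice.

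The density of solitons and their localization length for continuum white noise were computed in \cite{KM08}. The invariant white noise of the Ablowitz--Ladik lattice was studied in \cite{AKV}. Effective velocities in dense soliton gases were introduced by kinetic arguments, see \cite{EK}, and Aggarwal \cite{Ag} derived them for the Toda lattice by following localization centers. Here we need the derivative of such a motion with respect to the signal.

Several tools are borrowed. Describing an eigenfunction from its center is an idea of \cite{KS,RV}. Squared eigenfunctions \cite{Kaup} and the lattice Darboux transformation \cite{Geng} are classical. Our low-rank expansion of distant poles is that of the fast multipole method \cite{GR}.

\subsection{Contributions}

Theorem \ref{thm1} gives the low-noise mutual information of the Ablowitz--Ladik channel with its invariant white input, for normalized powers up to $1/99$ and all long enough blocks. Up to the stated logarithmic errors, it covers the rising branch, the peak and the falling branch. Theorem \ref{thm2} supplies the mechanism: at long distances the flow stretches about half of all directions by a factor of order $Lp^2$. The proof identifies this factor with the Gordon--Haus shear of the soliton velocities, corrected for collisions. Both results concern this input and are not bounds on capacity.

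\subsection{Paper Outline}

Section \ref{model} defines the channel, states the theorems and introduces the scattering data. Section \ref{solitons} describes the solitons of the input. Section \ref{jacobian} proves Theorem \ref{thm2}, and Section \ref{se} deduces Theorem \ref{thm1}. Section \ref{outlook} lists what remains open. The appendices contain the low-noise limit and two auxiliary proofs.

\section{Model Description and Scattering Data}\label{model}

\subsection{Signal and Optical Fiber Channel Model}

Sample \eqref{nls} at rate $B$ and put $x=\beta_2B^2z/2$ and $|u|^2=\gamma|A|^2/(\beta_2B^2)$. Up to a common phase, the Ablowitz--Ladik discretization \cite{APT} on a periodic block of $M$ samples is
\begin{equation}\label{al}
\partial_xu_n=i\rho_n^2(u_{n+1}+u_{n-1}),\qquad \rho_n^2=1+|u_n|^2 .
\end{equation}
The flow preserves $\prod_n\rho_n$ and the symplectic form $\sum_n\rho_n^{-2}du_n\wedge d\bar u_n$. It therefore preserves volume, and also the law under which the $u_n$ are independent with density
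\begin{equation}\label{white}
\frac\beta\pi(1+|u|^2)^{-\beta-1}.
\end{equation}
We call such a field \emph{white} \cite{AKV} and use it as the input $U$. Its power is $p=1/(\beta-1)$, and $\sqrt\beta\,u_n$ becomes Gaussian as $\beta\to\infty$.

At $x=kL/K$, $k=1,\dots,K$, an amplifier adds independent circular Gaussian noise of variance $\epsilon^2$ to each sample. The output $V$ is the field after the last amplifier. Let $\mathcal J_k$ be the real $2M\times2M$ Jacobian of the noiseless flow from amplifier $k$ to the end. Appendix \ref{applow} shows that, in nats,
\begin{equation}\label{low}
\frac{I(U;V)}M=\log\frac1{\beta K\epsilon^2}+\frac1\beta-\Pi+o(1),\qquad
\Pi=\frac1{2M}\ex\log\det\Big(\frac1K\sum_{k=1}^K\mathcal J_k\mathcal J_k^T\Big),
\end{equation}
as $\epsilon\to0$. This is the expression of \cite{KM} for the present model, and $\Pi$ is the nonlinear penalty. Put
\[
\ell=L/\beta^2,\qquad \ell_*=\ell+\log^2\beta .
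\]
In physical units $\ell\approx Lp^2=z(\gamma P)^2/(2\beta_2B^2)$. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{thm1}
For $\beta\ge100$, $L\ge1$, $K\ge2$ and $M\ge(KL\beta)^C$,
\[
|\Pi-\log(1+\ell)|\le C\log K+4\log\log\beta .
\]
If $\ell\ge\log^2\beta$, the last term may be omitted.
\end{theorem}

Within these errors, the spectral efficiency \eqref{low} is thus
\[
\log\frac{p}{K\epsilon^2(1+Lp^2)} .
\]
Since also $\Pi\ge0$, for $L\ge10^4$ its long-block supremum over $p\le1/99$ is $-\log(K\epsilon^2\sqrt L)+O(\log K+\log\log L)$. The power $p=L^{-1/2}$ attains it within the same error.

Let $J$ be the Jacobian over distance $L$ in the coordinates $(\delta u_n,\delta\bar u_n)/\rho_n$. It is symplectic, so its singular values $s_1\ge\dots\ge s_{2M}$ satisfy $s_is_{2M+1-i}=1$.

\begin{theorem}\label{thm2}
For a white field with $\beta\ge100$, and for $L>0$, $\Lambda\ge2$ and $M\ge((1+L)\beta\Lambda)^C$,
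\[
\ex\,\#\big\{i\le M:\ s_i\notin[\Lambda^{-C}\ell-\Lambda^C\ell_*^{7/8},\ \Lambda^C\ell_*]\big\}\le CM/\Lambda .
\]
\end{theorem}

\subsection{Scattering Data of the Lattice}

Write $\zeta=\eta+i\xi$ and, from now on, $z=e^{\zeta/2}$. Let $H=\diag(e^{\zeta/4},e^{-\zeta/4})$. Equation \eqref{al} is the compatibility condition of $\psi_{n+1}=\sT_n\psi_n$ and $\partial_x\psi_n=\sX_n\psi_n$, where
\begin{equation}\label{lax}
\sT_n=\frac1{\rho_n}\begin{pmatrix}z&u_n\\-\bar u_n&z^{-1}\end{pmatrix},\qquad
\sX_n=i\begin{pmatrix}t_n&zu_n-z^{-1}u_{n-1}\\ z^{-1}\bar u_n-z\bar u_{n-1}&-t_n\end{pmatrix}
\end{equation}
and $t_n=\cosh\zeta+\operatorname{Re}(u_n\bar u_{n-1})$. A \emph{solution} satisfies both equations and need not be periodic. Note that $\sT_n=HO_nH$ with $O_n\in SU(2)$. We put
\[
\psi_n^\pm=H^{\pm1}\psi_n,\qquad y_n=|\psi_n^+|^2/|\psi_n^-|^2,\qquad h_n=\log|\psi_n^-| ,
\]
so that $h_{n+1}-h_n=\frac12\log y_n$ and $|\log y_n|\le|\eta|$.

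The Wronskian $\psi\wedge\phi=\psi_1\phi_2-\psi_2\phi_1$ of two solutions is constant. Hence the transfer matrix $Y$ between two points $\sP,\sQ$ of the $(n,x)$ plane obeys
\begin{equation}\label{Ybound}
\|Y\|\le\frac{|\phi(\sP)||\psi(\sQ)|+|\psi(\sP)||\phi(\sQ)|}{|\psi\wedge\phi|}.
\end{equation}

We take scattering data on a window $0\le n\le W$. Let $\chi_\pm$ be independent uniform unit vectors in $\mathbb C^2$. Let $\psi,\phi$ be the solutions with $\psi_0=\chi_-$ and $\phi_W=\chi_+$ at $x=0$. The zeros $\zeta_j$ of $\phi\wedge\psi$ are the soliton eigenvalues. At most $2W$ of them have $|\xi|<\pi$, and almost surely they are simple.

A prime denotes a derivative in the spectral parameter. Define
\[
N_n=\psi_n\wedge\psi_n',\qquad N=N_W|_{x=0},\qquad \alpha_n=\langle\psi_n,\psi_n'\rangle/|\psi_n|^2 .
\]
Thus $\psi_n'$ is $\alpha_n\psi_n$ plus an orthogonal vector of length $|N_n|/|\psi_n|$. Since $\sT'=(\sigma_3\sT+\sT\sigma_3)/4$ and $\|\sT\|\le e^{|\eta|/2}$,
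\begin{equation}\label{incr}
|N_{n+1}-N_n|\le\tfrac14(|\psi_n|^2+|\psi_{n+1}|^2),\qquad
|\alpha_{n+1}-\alpha_n|\le Ce^{C|\eta|}\Big(1+\frac{|\eta||N_n|}{|\psi_n|^2}\Big).
\end{equation}
Also $\partial_xN_n=\psi_n\wedge\sX_n'\psi_n$.

\subsection{Impact of Noise on Scattering Data}

A solution defines a linear functional of perturbations at each site,
\begin{equation}\label{sq}
\sq_n(\psi,\psi)=\psi_{n+1}\wedge(\delta\sT_n)\psi_n
=-\big(\psi_{2,n}\psi_{2,n+1}\,\delta u_n+\psi_{1,n}\psi_{1,n+1}\,\delta\bar u_n\big)/\rho_n .
\end{equation}
We extend the last expression to a symmetric bilinear form $\sq(\cdot,\cdot)$, whose values are row vectors in the coordinates of $J$. Varying the compatibility condition gives, along the linearized flow,
\begin{equation}\label{cons}
\partial_x\sq_n(\psi,\psi)=\psi_{n+1}\wedge(\delta\sX_{n+1})\psi_{n+1}-\psi_n\wedge(\delta\sX_n)\psi_n .
\end{equation}
At $\zeta=\zeta_j$ put
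\[
e_j(x)=\sq(\psi,\psi)/N,\qquad f_j(x)=\sq(\psi,\psi')/N .
\]
The first measures the change of the eigenvalue, and the second the change of the soliton's position and phase.

The bracket of two rows over an interval is $\{e,f\}=\sum_n(e_{2,n}f_{1,n}-e_{1,n}f_{2,n})$. For any solutions $\psi,\varphi$ at $\zeta,\lambda$, it is a difference of boundary values:
\begin{equation}\label{bracket}
\{\sq(\psi,\psi),\sq(\varphi,\varphi)\}=
\Big[\frac{(\psi\wedge\varphi)^2}{2\sinh\frac{\zeta-\lambda}2}-\psi_1\psi_2\varphi_1\varphi_2\tanh\frac{\zeta-\lambda}4\Big]_{\rm left}^{\rm right}.
\end{equation}
Indeed, with $F=\psi_1\varphi_2$, $G=\psi_2\varphi_1$ and $\mu=e^{(\zeta-\lambda)/2}$, the recursion gives $F_{n+1}-\mu G_{n+1}=\mu F_n-G_n$. Therefore $F_nF_{n+1}-G_nG_{n+1}$ is the increment of $(F-\mu G)(\mu F-G)/(\mu^2-1)$, which is the expression in \eqref{bracket}.

\section{Solitons of the White Input}\label{solitons}

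\subsection{Scales}

It suffices to prove Theorem \ref{thm2} for $\Lambda$ larger than an absolute constant. Set
\[
w=\Lambda^{C_1}(\ell+\log^2W),\quad W=\lceil((1+L)\beta\Lambda)^{C_2}\rceil,\quad m=\lceil\beta w\rceil,\quad d=\lceil\sqrt W\rceil .
\]
We write $a\prec a'$ or $a=O_\prec(a')$ for $|a|\le\Lambda^Ca'$, with $C$ independent of $C_1$ and $C_2$. We choose $C_1$ large, and then $C_2$ so large that $\Lambda^C(1+L)\beta w\le W^{1/100}$ for every such $C$ that occurs.

A quantity is \emph{polynomial} if it is $O(W^C)$. It is \emph{negligible} if it is $O(W^Ce^{-\log^2W})$, and \emph{exponentially small} if it is $O(e^{-W^{2/5}})$.

Let
\[
\Omega=\{\Lambda^{-1}\le\beta|\eta|\le\log\Lambda,\ |\xi|\le\pi-\Lambda^{-1}\},\qquad\varrho=(100\beta\Lambda)^{-1}.
\]
Define $\Omega'$ and $\Omega''$ in the same way with $2\Lambda$ and $4\Lambda$. These regions have area $\prec1/\beta$. On $\Omega''$, the norm of a solution changes by a factor $\prec1$ over $\lceil\beta\rceil$ sites.

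Let $\cG$ be the event that $\rho_n(x)^2\le(W+|n|)^{1/10}$ for all $n$ and all $x\in[0,L]$. We have $\pr(\rho_n^2>t)=t^{-\beta}$ for $t\ge1$ at each $x$. Integrating $|\partial_x\rho_n^{180}|$ therefore gives $\ex\sup_x\rho_n^{180}\le C(1+L)$, and so $\pr(\cG^c)\le W^{-7}$.

On $\cG$ we have three crude bounds.
\begin{itemize}
\item Transfer matrices along $x$ at a site of the window, and their $\zeta$-derivatives, have norm at most $e^{W^{1/8}}$.
\item A unit perturbation supported in the window stays $O(e^{-d})$ at distance $d/2$ or more from its support. Indeed, the $k$th term of the Picard series travels at most $k$ sites and has norm at most $(CL(2W+k)^{1/10})^k/k!$.
\item Suppose two fields solve \eqref{al} in the window, agree there at $x=0$, and are $\prec W^{1/20}$ there. By the same iteration, they differ by $O(e^{-d})$ at distance $d/2$ or more from its ends.
\end{itemize}

\subsection{Localization Length and Velocity}

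Let $\langle\cdot\rangle$ be the average under which $\log y$ has density proportional to $e^{\beta t}$ on $[-|\eta|,|\eta|]$. Define
\begin{equation}\label{kv}
\kappa=\tfrac12\langle\log y\rangle=\tfrac12\big(\eta\coth\beta\eta-\beta^{-1}\big),\qquad v=2\omega(\eta)\sin\xi,
\end{equation}
where
\[
\omega=\frac{\cosh\eta-\langle1/y\rangle}{\langle\log y\rangle}
=\frac{\beta+1}\beta\,\frac{\int_0^\eta\sinh t\,\sinh\beta t\,dt}{\int_0^\eta t\sinh\beta t\,dt}.
\]
Here $\kappa$ is the lattice form of the inverse localization length of \cite{KM08}, and $v$ will be the soliton velocity in the gas. The last ratio is a weighted average of $\sinh t/t$. On $\Omega''$, differentiation gives
\begin{equation}\label{kvb}
\beta^{-1}\prec\kappa\prec\beta^{-1},\quad|\nabla\kappa|\le1,\quad|\nabla^2\kappa|\le\beta,\quad
0\le\omega-1\prec\beta^{-1},\quad|v|,|\nabla v|,|\nabla^2v|\prec1 .
\end{equation}
With $\partial=\frac12(\partial_\eta-i\partial_\xi)$, we also have $|\partial v|\ge|\cos\xi|$.

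\begin{lemma}\label{chain}
Let $u$ be white and $\zeta\in\Omega''$. Suppose $\psi_{n+1}=\sT_n\psi_n$ in the window, and the direction of $\psi_c$ is uniform and independent of $u$. Then the direction of each $\psi_n$ has density $\prec1$. There is a length $b=\Lambda^C\beta$ such that, for $c\le n\le n'$ and bounded real $F$,
\begin{align}
\ex\Big(\sum_{n\le k<n'}[F(y_k)-\langle F\rangle]\Big)^2&\prec\beta(n'-n)\|F\|_\infty^2,\label{var}\\
\ex(|\psi_n|/|\psi_{n'}|)^3&\prec e^{-6|n'-n|/b}.\label{decay}
\end{align}
The last bound also holds for $n'\le n\le c$.
\end{lemma}

\begin{proof}
The direction of $(1,\bar u_n)$ on the projective sphere has density $k((1,0),\cdot)$, where $k(\chi,\tilde\chi)=\beta|\langle\chi,\tilde\chi\rangle|^{2\beta-2}$. Hence the latitudes of the $\psi_n^-$, which determine the $y_n$, have the same law as for the following chain: apply $H^2$, then jump with kernel $k$. The longitude of each $\psi_n$ is uniform by phase symmetry.

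The density proportional to $|H^2\chi|^{2\beta-2}$ is stationary, because
\[
\int|\langle H^2\chi,\tilde\chi\rangle|^{2\beta-2}d\chi\propto|H^2\tilde\chi|^{2\beta-2}.
\]
It gives the average $\langle\cdot\rangle$. This density and its image under $H^2$ are within a factor $\Lambda^C$ of uniform. So our chain is dominated by $\Lambda^C$ times the stationary one.

On spherical harmonics of degree $l$, the kernel $k$ has eigenvalue $\prod_{i=1}^l\frac{\beta-i}{\beta+i}$. Comparing densities, the mean conditional variance of a function after one step is at least $\Lambda^{-C}\beta^{-1}$ times its stationary variance. Thus the transition operator has norm $r\le1-\Lambda^{-C}/\beta$ on mean-zero functions.

By \cite[Theorem 2.1]{FJS}, the centered sum $S$ of $k$ values of $F$ along such a stationary chain satisfies
\[
\ex e^{tS}\le\exp\Big(\frac{1+r}{1-r}\,\frac{kt^2\|F\|_\infty^2}2\Big)\qquad(t\in\mathbb R).
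\]
This gives \eqref{var}. With $F=\frac12\log y$, it also shows that a moment of order $\Lambda^{-C}$ of $|\psi_n|/|\psi_{n'}|$ decays at rate $\Lambda^{-C}/\beta$. The fourth moment is $\prec1$, since $\int|Y\chi|^{-4}d\chi=1$ for every $Y\in SL_2(\mathbb C)$. H\"older's inequality yields \eqref{decay}. For sites to the left of $c$, use $\sT_n^{-1}(\zeta)=\sigma_3\sT_n(-\zeta)\sigma_3$.
\end{proof}

A zero occurs when $\psi_W$ is parallel to $\chi_+$. Averaging over $\chi_+$ by the area formula gives, for any $F(\zeta,u,\chi_-)\ge0$,
\begin{equation}\label{area}
\ex\sum_jF(\zeta_j)=\frac1\pi\int\ex\Big[F\frac{|N|^2}{|\psi_W|^4}\Big]d^2\zeta .
\end{equation}
The weight $|N|^2/|\psi_W|^4$ equals $\frac12\Delta\log|\psi_W|$, and $\ex\log|\psi_W|=\kappa W+O_\prec(\sqrt W)$ by \eqref{var}. Moreover $\Delta\kappa/2\pi$ is a probability density on $|\xi|<\pi$, with mass $O(1/\Lambda)$ outside $\Omega$. Taking for $F$ a smooth cutoff and integrating by parts, we find
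\begin{equation}\label{count}
\ex\,\#\{j:\zeta_j\in\Omega,\ |\cos\xi_j|\ge1/\Lambda\}\ge(1-C/\Lambda)W .
\end{equation}

The next lemma is a law of large numbers in both $n$ and $x$. It is proved in Appendix \ref{applln}.

\begin{lemma}\label{lln}
Let $u$ be white, $\zeta\in\Omega''$, $x\in\{0,L\}$ and $n\in[2d,W-2d]$. Let $Y$ be the transfer matrix from $(n,0)$ to $(n',x)$, and put $\Gamma=\kappa\,(n'-n-vx)$.
\begin{enumerate}
\item[(a)] If $|n'-n-vx|\le\beta w$, then $\ex\,1_\cG\big|\log\|Y\|-|\Gamma|\big|\prec\sqrt w$.
\item[(b)] Let $D$ be a disc of radius $\varrho w^{-1/4}$. Suppose that $3D\subset\Omega''$ and that $0\le n'-n-vx\le\beta w$ on $3D$. Then
\[
\ex\,1_\cG\avg_D\frac{\|Y'-2(\partial\Gamma)Y\|}{\|Y\|}\prec\beta w^{3/4}.
\]
\item[(c)] The angle $\theta_n(x)=|\psi\wedge\phi|/(|\psi_n||\phi_n|)$ satisfies $\ex\,1_\cG\log^+(W^{-10}/\theta_n)\le W^{-7}$.
\end{enumerate}
\end{lemma}

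\subsection{Removing a Soliton}

Lemmas \ref{chain} and \ref{lln} hold at a fixed $\zeta$, whereas we need them at the random points $\zeta_j$. The following transformation connects the two.

Fix $\zeta\in\Omega'$ and the solution $\psi$. Put
\[
a_n=y_n^{-1/2},\qquad
g_n=-\frac{2\sinh\eta\;\psi_{1,n}\bar\psi_{2,n}}{|\psi_n^+||\psi_n^-|},\qquad
\Psi_n=\frac{(\bar\psi_{2,n},\bar\psi_{1,n})^T}{|\psi_n^+||\psi_n^-|}.
\]
For a running spectral parameter $\lambda$, let $s=e^{(\lambda-i\xi)/2}$ and
\[
\sD_n(\lambda)=\begin{pmatrix}a_ns-(a_ns)^{-1}&g_n\\-\bar g_n&a_n/s-s/a_n\end{pmatrix}.
\]
Substitution gives
\begin{equation}\label{Dfacts}
\sD_n(\zeta)\chi=-2\sinh\eta\,(\psi_n\wedge\chi)\Psi_n,\qquad \det\sD_n=2\cosh\eta-s^2-s^{-2}.
\end{equation}

\begin{lemma}\label{darboux}
The field $\tilde u_n=e^{i\xi/2}a_ng_n-a_n^2u_n$ solves \eqref{al}, and $\tilde\rho_n=\rho_na_n/a_{n+1}$. The matrix $\sD$ maps solutions of \eqref{lax} for $u$ to solutions for $\tilde u$. In particular, $\Psi$ is a solution for $\tilde u$ at $\zeta$.
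\end{lemma}

Appendix \ref{appdar} verifies these formulas. Note that $|\Psi_n||\psi_n|$ is within a factor $\Lambda^C$ of $1$.

Let $u^*$ be the periodic solution of \eqref{al} with initial value $\tilde u_n$ for $0\le n<W$ and $u_n$ elsewhere. Let $\Psi^*$ be the solution for $u^*$ that equals $\Psi$ in the window at $x=0$. Let $\cG^*$ be the event $\cG$ for $u^*$. On $\cG\cap\cG^*$, the crude bounds show that $u^*-\tilde u$ and $|\Psi^*-\Psi|/|\Psi|$ are exponentially small on $[d,W-d]$ for all $x$.

For a point $\sP=(c,x)$, let $\pr^*_\sP$ be the law under which $u^*$ is white and the direction of $\Psi^*(\sP)$ is uniform and independent of it. We claim that
\begin{equation}\label{palm}
\ex\sum_{\zeta_j\in\Omega'}F(\zeta_j)\prec\int_{\Omega'}\ex_\sP^*\big[F\,|N|^2|\Psi^*(\sP)|^4\big]\,d^2\zeta .
\end{equation}

To see this, fix $\chi_-$ and work at $x=0$. The coefficients $a_n,g_n$ depend only on $u_0,\dots,u_{n-1}$. So $u\mapsto u^*$ is a triangular bijection, with Jacobian
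\[
\prod_{0\le n<W}a_n^4=|\psi_0^-|^4/|\psi_W^-|^4 .
\]
This absorbs the denominator in \eqref{area}. The white densities of $u$ and $u^*$ differ by the factor $(a_W/a_0)^{2\beta+2}$, which lies between $\Lambda^{-C}$ and $\Lambda^C$. The direction of $\Psi_0$ is uniform, so \eqref{palm} holds for $\sP=(0,0)$. For general $\sP$, fix $u^*$ and change variables to the direction of $\Psi^*(\sP)$. This multiplies the density by $|\Psi^*(\sP)|^4/|\Psi_0|^4$, which proves the claim.

\subsection{Localization}

The \emph{grid} consists of the multiples of $\lceil\beta\rceil$ in the window. The \emph{center} $c=c_j(x)$ is a grid site that maximizes $|\psi_n(x;\zeta_j)|$. Thus $|\psi_n|\prec|\psi_c|$ throughout the window. A zero is \emph{inner} if $c_j(0)\in[3d,W-3d]$. Put
\[
I_0=[5d,W-5d],\qquad I_L=[4d,W-4d].
\]

\begin{lemma}\label{all}
With probability at least $1-W^{-1/2}$, the event $\cG$ holds and every $\zeta_j\in\Omega'$ has the following properties. The event $\cG^*$ holds, and
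\begin{equation}\label{loc}
|N|\ge W^{-5}|\psi_c|^2,\qquad|\psi_n|\le W^5e^{-|n-k|/b}|\psi_k|\quad\text{for $k$ between $c$ and $n$}.
\end{equation}
Here \eqref{loc} holds on $[0,W]$ at $x=0$ and, for inner zeros, on $[d,W-d]$ at $x=L$. Moreover, distinct zeros in $\Omega'$ are at least $W^{-C}$ apart.
\end{lemma}

\begin{proof}
At $x=0$, \eqref{incr} gives $|N|\le\sum_n|\psi_n|^2$. When $c$ is the center, the weight in \eqref{palm} with $\sP=(c,0)$ is therefore $\prec S^2$, where $S=\sum_n\min(1,|\Psi_c^*|^2/|\Psi_n^*|^2)$. By \eqref{decay} and Minkowski's inequality, $\ex^*S^4\prec\beta^4$. So, for any property $\mathcal B$,
\begin{equation}\label{bad}
\ex\,\#\{\zeta_j\in\Omega':c_j(x)=c,\ \mathcal B\}\prec\beta^2\int_{\Omega'}\pr^*_{(c,x)}(\mathcal B)^{1/2}d^2\zeta .
\end{equation}
There are $O(W/\beta)$ possible centers. The event $\cG^*$ fails with probability at most $W^{-7}$. The second bound in \eqref{loc} fails with probability $\prec W^{-13}$, by \eqref{decay}. Directly from \eqref{palm},
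\begin{equation}\label{smallN}
\ex\,\#\{\zeta_j\in\Omega':|N|\le t|\psi_c|^2\}\prec Wt^2/\beta^2 .
\end{equation}
This settles $x=0$.

Now take an inner zero with these properties, on $\cG$. The crude bounds give $|c_j(L)-c_j(0)|\le W^{1/4}$. They also show that, for $|n-c_j(0)|\ge d$ and all $x$, the ratio $|\psi_n|^2/|N|$ is exponentially small. At such sites $N_n/N$ is exponentially close to $0$ on the left and to $1$ on the right. Hence $|N|\le\sum_{d\le n\le W-d}|\psi_n(L)|^2$. So \eqref{bad} and \eqref{smallN} hold for these zeros with $x=L$, and \eqref{loc} follows as before.

Finally, \eqref{incr}, \eqref{loc} and $\alpha_0=0$ show that $|\psi_n|^2/|N|$ and $|\psi_n||\psi_n'|/|N|$ are polynomial at $x=0$. Hence $f_j(0)$ is polynomial. Differentiate \eqref{bracket} over the whole window in both spectral parameters. At each end all eigenfunctions are parallel, so
\[
\{f_j,f_k\}=-\frac1{4\sinh\frac12(\zeta_j-\zeta_k)}+O(W^C).
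\]
This proves the separation.
\end{proof}

From now on we work on the event of Lemma \ref{all}. The $e_j(x)$ are polynomial on $I_L$, and those of zeros that are not inner are exponentially small there.

\subsection{The Gordon--Haus Shear}

Let $\alpha_j(x)$ be the value of $\alpha_n$ at the center, and put $r_j=f_j-\alpha_je_j$. A zero in $\Omega'$ is \emph{regular} if $c_j(0)\in[6d,W-6d]$ and the following bounds hold for $x=0,L$, with sums over $I_L$:
\begin{gather}
\sum_n|e_{j,n}(x)|^2e^{|n-c_j(x)|/b}\prec\beta^{-1},\label{R1}\\
\|r_j(x)1_{n\le c_j(x)+\beta k}\|\prec\beta^{1/2}k^{3/4}\quad\text{for all }k\ge1,\label{R2}\\
|c_j(L)-c_j(0)-v(\zeta_j)L|\prec\beta\sqrt w,\label{R3}\\
\alpha_j(L)-\alpha_j(0)=-2L(\kappa\,\partial v)(\zeta_j)+O_\prec(\beta w^{7/8}).\label{R4}
\end{gather}
The last line is the Gordon--Haus effect in the gas.

\begin{lemma}\label{regular}
The implied exponents can be chosen so that the expected number of irregular zeros in $\Omega'$ is at most $CW/\Lambda$.
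\end{lemma}

\begin{proof}
By \eqref{bad}, the expected number of centers within $6d$ of an end is $O_\prec(d)$. By \eqref{bad} and Markov's inequality, any $\prec$ bound that holds in mean under $\pr^*_{(c,x)}$ can be imposed on all but $W/\Lambda$ zeros in expectation, after enlarging its exponent. The mean may include an average over $\zeta\in\Omega'$. We use this principle repeatedly.

\emph{Bounds at one distance.} By \eqref{smallN} and \eqref{decay}, we may impose
\[
\beta|\psi_c|^2\prec|N|,\qquad\sum_n|\psi_n|^2e^{|n-c|/b}\prec\beta|\psi_c|^2 .
\]
Sums here run over the range of \eqref{loc}. These bounds give \eqref{R1}, and also $|\psi_n|^2\prec e^{-|n-c|/b}|\psi_c|^2$. Define
\[
Z_n=\frac1\beta\sum_{k\le n}\frac{|\psi_k|^2}{|\psi_n|^2}\quad(n\le c),\qquad
Z_n=\frac1\beta\sum_{c\le k\le n}\frac{|\psi_n|^2}{|\psi_k|^2}\quad(n>c).
\]
By \eqref{decay}, $Z_n^{3/2}\prec1$ in mean. We may thus impose $\sum_i(1+|i|)^{-9/8}Z_{c+i\lceil\beta\rceil}^{3/2}\prec1$. Since $1+Z_n$ is controlled by its values at neighboring grid sites,
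\begin{equation}\label{Z}
\sum_{|i|\le k}Z_{c+i\lceil\beta\rceil}^{3/2}\prec k^{9/8},\qquad
\sum_{|n-c|\le\beta k}Z_n\prec\beta k^{9/8},\qquad
\sum_{|n-c|\le\beta k}Z_n^2\prec\beta k^{3/2}.
\end{equation}

For $n\le c$ in $I_L$, \eqref{incr} gives $|N_n|\le2\beta Z_n|\psi_n|^2$. At $x=L$ this uses the crude bound $|N_d|\le e^{W^{1/4}}|\psi_d|^2$ together with \eqref{loc}. Therefore
\begin{equation}\label{alphaleft}
|\alpha_n-\alpha_c|\prec\beta k^{9/8}\qquad(0\le c-n\le\beta k).
\end{equation}
In general, $|r_{j,n}|$ is $\prec$ the sum of $(|\alpha_k-\alpha_c||\psi_k|^2+|N_k|)/|N|$ over $k=n,n+1$. This is $\prec e^{-|n-c|/2b}$ on the left of the center. By \eqref{incr}, it is $\prec1+Z_n$ on the right. Now \eqref{Z} gives \eqref{R2}.

\emph{Displacement.} Work under $\pr^*_{(c,0)}$ with $c=c_j(0)$, and apply Lemma \ref{lln} to $u^*$. The direction of $\Psi^*(c,0)$ is uniform, so part (a) gives, in mean,
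\begin{equation}\label{growth}
\log\frac{|\Psi^*(n,x)|}{|\Psi^*(c,0)|}=\kappa|n-c-vx|+O_\prec(\sqrt w).
\end{equation}
Take $x=L$ and $n=\lfloor c+vL\rfloor$. At both distances $|\psi_c|^2$ is within a polynomial factor of $|N|$. So \eqref{loc} at $x=L$ yields \eqref{R3}.

\emph{Shear.} Cover $\Omega'$, with bounded overlap, by discs of radius $\varrho w^{-1/4}$ centered in $\Omega'$. Let $\zeta_0$ be the center of a disc containing $\zeta$. Put $k=\lceil w^{3/4}\rceil$, $l=k\lceil\beta\rceil$ and $\sP=(c-10l,0)$. Consider the points $\sQ=(n',L)$ with $n'$ on the grid and
\[
3l\le c+v(\zeta_0)L-n'\le4l .
\]
For large $C_1$, $|v-v(\zeta_0)|L\le l$ on the tripled disc. Lemma \ref{lln}(b) therefore applies to the transfer matrix $Y$ from $\sP$ to $\sQ$. Using it and \eqref{growth}, we may impose $Z_\sP\prec1$ and, for three quarters of these $\sQ$,
\begin{equation}\label{Qgood}
\|Y'-2(\partial\Gamma)Y\|\prec\beta w^{3/4}\|Y\|,\qquad|\Psi(\sQ)|\le|\Psi(\sP)| .
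\end{equation}
Passing from $u^*$ to $\tilde u$ changes $Y$ and $Y'$ by exponentially small amounts. By \eqref{R3}, every $\sQ$ lies to the left of $c_j(L)$, within $6l$ of it. By \eqref{Z}, we can choose one that satisfies \eqref{Qgood} and $Z_\sQ\prec k^{1/12}\prec w^{1/16}$.

The function $\Phi(\lambda)=\sD(\lambda)\psi(\lambda)/\det\sD(\lambda)$ is a solution for $\tilde u$. It is holomorphic at $\lambda=\zeta$, and $\psi=(\operatorname{adj}\sD)\Phi$. At $\lambda=\zeta$, \eqref{Dfacts} gives
\[
\Phi_n=N_n\Psi_n-\frac{\sD_n'\psi_n}{2\sinh\eta},\qquad
\Psi\wedge\Phi=\frac1{2\sinh\eta},\qquad
\psi'=(\operatorname{adj}\sD)'\Phi+\frac{\Psi\wedge\Phi'}{\Psi\wedge\Phi}\,\psi .
\]
To the left of the center, it follows that
\[
\frac{|\Psi_n||\Phi_n|}{|\Psi\wedge\Phi|}\prec1+Z_n,\qquad
\alpha_n=\frac{\Psi_n\wedge\Phi_n'}{\Psi\wedge\Phi}+O_\prec(\beta(1+Z_n)).
\]
Since $\Phi'(\sQ)=Y'\Phi(\sP)+Y\Phi'(\sP)$, the last fraction increases from $\sP$ to $\sQ$ by
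\[
\frac{\Psi(\sQ)\wedge Y'\Phi(\sP)}{\Psi\wedge\Phi}.
\]
Apply \eqref{Ybound} to $\Psi$ and $\Phi$. With \eqref{Qgood}, it gives $|\Psi(\sQ)|\,\|Y\|\,|\Phi(\sP)|\prec w^{1/16}|\Psi\wedge\Phi|$. Hence
\[
\alpha(\sQ)-\alpha(\sP)=2\partial\Gamma+O_\prec(\beta w^{13/16}).
\]
Finally, $2\partial\Gamma=-2L\kappa\,\partial v+O(l)$. By \eqref{alphaleft}, moving $\sP$ and $\sQ$ to the centers costs $O_\prec(\beta w^{27/32})$. This proves \eqref{R4}.
\end{proof}

\section{Singular Values of the Jacobian}\label{jacobian}

Call a random matrix \emph{thin} if its expected rank is at most $CW/\Lambda$. Write $\mathbf A\preceq a$ if $\mathbf A$ is a thin matrix plus one of norm $\prec a$. This relation respects sums and products. A matrix with $O(W)$ rows, each of norm $\prec a$, is $\preceq a$, by its Hilbert--Schmidt norm. The same holds for columns.

Restrict rows at distance $x$ to $I_x$, and let $J_W$ be the block of $J$ from $I_0$ to $I_L$. For regular zeros, $f_j$ is polynomial at both distances by \eqref{R2} and \eqref{R4}. Up to exponentially small errors,
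\begin{equation}\label{canon}
e_j(L)J_W=e_j(0),\quad f_j(L)J_W=f_j(0),\quad\{e_j,e_k\}=0,\quad\{f_j,e_k\}=\tfrac12\delta_{jk}.
\end{equation}
The first two relations follow from \eqref{cons} and its $\zeta$-derivative, because perturbations from $I_0$ are $O(e^{-d})$ at the ends of $I_L$. The other two follow from \eqref{bracket}, the separation of the zeros and the smallness of $\psi^2/N$ at the ends. The only boundary term that survives is $N_n^2/2N^2$, in $\{f_j,e_j\}$.

\subsection{Collisions}

The row $r_j$ does not decay to the right of its center. Its tail records the shifts that the other solitons cause, and we now show that most of it is conserved.

Cover $\Omega$ by $O_\prec(\beta)$ discs $D$ of radius $\varrho$, with centers $\zeta_D\in\Omega$, so that the discs $4D\subset\Omega'$ have bounded overlap. Choose a translate $\mathcal Y$ of $m\mathbb Z$ such that at most $CW/\Lambda$ centers $c_k(0)$ lie within $m/\Lambda$ of it. Call the remaining regular zeros \emph{uncut}. A \emph{good} zero is an uncut zero in $\Omega$ with $|\cos\xi|\ge1/\Lambda$. By \eqref{count} and Lemma \ref{regular}, the number $n_g$ of good zeros satisfies
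\begin{equation}\label{ng}
\ex\,n_g\ge(1-C/\Lambda)W .
\end{equation}
Here $n_g=0$ on any event that we discard.

\begin{lemma}\label{collide}
Outside an event of probability $O(1/W)$, there are polynomial coefficients $b_{jk}$, indexed by good $j$ and regular $k$ and independent of $x$, with the following property. For $x=0,L$, the matrix $\bR_x$ with rows $2\big(r_j(x)-\sum_kb_{jk}e_k(x)\big)$ satisfies $\bR_x\preceq\beta^{1/2}w^{3/4}$.
\end{lemma}

\begin{proof}
To each disc attach the lines $n=y_x=y+v(\zeta_D)x$, $y\in\mathcal Y$. For an uncut zero in $4D$, \eqref{R3} and \eqref{kvb} give
\[
|c_k(L)-c_k(0)-v(\zeta_D)L|\le\Lambda^C\beta(\sqrt w+\ell)\le m/2\Lambda
\]
when $C_1$ is large. So its center lies on the same side of every line at $x=0$ and $x=L$, at distance at least $m/2\Lambda\ge b\log^2W$. By \eqref{loc}, $e_k$ is negligible on the other side.

The row $\sG(\zeta)=\sq(\psi,\phi)/(\phi\wedge\psi)$ is meromorphic, with residue $e_k$ at $\zeta_k$. Write
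\[
\sG(\zeta)=\mathcal H_D(\zeta)+\sum_{\zeta_k\in4D}\frac{e_k}{\zeta-\zeta_k}.
\]
We have $\|\sG\|\prec\sum_n1/\theta_n$. By Lemma \ref{lln}(c), $\int_{\Omega'}\log^+(W^{-12}\|\sG\|)\,d^2\zeta\le\varrho^2$ outside an event of probability $O(1/W)$. Since $\log^+\|\mathcal H_D\|$ is subharmonic in $4D$, it follows that $\mathcal H_D$ is polynomial on $3D$.

Assign each good $\zeta_j$ to a disc $D$ containing it. The finite part of $\sG$ at $\zeta_j$ is
\begin{equation}\label{finite}
\mathcal H_D(\zeta_j)+\sum_{k\ne j}\frac{e_k}{\zeta_j-\zeta_k}=f_j+\frac{\sq(\psi,\vartheta)}N .
\end{equation}
Here $\phi$ is rescaled so that $\phi=\psi$ at $\zeta_j$, and $\vartheta$ is $\phi'$ plus a multiple of $\psi$. The left side of \eqref{finite} is polynomial, so the last term is too.

The vector $\vartheta$ obeys the same recursion as $\psi'$, and $\psi_n\wedge\vartheta_n=N_n-N$. By \eqref{incr}, \eqref{loc} and the crude bounds, this is $O(W^C)|\psi_n|^2$ for $n\ge c$ in $I_L$. So the coefficient of $\vartheta_n$ along $\psi_n$ varies by a polynomial amount there. It is polynomial at $n=c$, because \eqref{sq} gives $|\psi_c|^2\prec\rho_c|\sq_c(\psi,\psi)|$. Hence the last term of \eqref{finite} is $O(W^Ce^{-2(n-c)/b})$ for $n\ge c$.

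Let $y_x$ be the first line of $D$ to the right of the center. Up to a negligible error,
\begin{equation}\label{tail}
r_j1_{n>y_x}=\mathcal H_D(\zeta_j)1_{n>y_x}+\sum_{k\ne j}\frac{e_k1_{n>y_x}}{\zeta_j-\zeta_k}.
\end{equation}
Put $b_{jk}=1/(\zeta_j-\zeta_k)$ if $\zeta_k\in4D$ is uncut and $c_k(0)>y$, and $b_{jk}=0$ otherwise. These coefficients account for the uncut zeros in \eqref{tail} at both distances.

It remains to see that the other terms form a thin matrix, up to negligible errors. For any other zero in $4D$, \eqref{loc} shows that $e_k1_{n>y_x}$ is $0$ or $e_k$ for all lines but at most one. So it adds $O(1)$ to the rank, and the expected number of such zeros is $O(W/\Lambda)$.

Next, replace $\mathcal H_D$ on $D$ by its Taylor polynomial of degree $\lceil\log^2W\rceil$. The error is negligible. Over all discs and lines, the Taylor coefficients span a space of dimension $O_\prec(\beta\,(W/m)\log^2W)$. This is at most $W/\Lambda$ when $C_1$ is large.

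The remaining rows $r_j1_{n\le y_x}$ have norm $\prec\beta^{1/2}w^{3/4}$, by \eqref{R2}.
\end{proof}

\subsection{Independence of the Eigenvalue Perturbations}

Let $\bQ_x$ have the rows $e_j(x)$ with $j$ good. Let $\bE_x$ have the columns that represent $\{\cdot,e_j(x)\}$. The two matrices have the same singular values, and $\bQ_x,\bE_x\preceq\beta^{-1/2}$ by \eqref{R1}. We now fix $C_1$, with $\Lambda^{C_1-2}\beta\ge4b$, and allow later exponents to depend on it.

\begin{lemma}\label{cond}
At most $CW/\Lambda$ of the $n_g$ singular values of $\bE_x$ are smaller than $\Lambda^{-C}\beta^{-1/2}$.
\end{lemma}

\begin{proof}
Divide the window into blocks of length $\Lambda^{C_1}\beta$. With a suitable offset, at most $CW/\Lambda$ centers lie within $\Lambda^{C_1-1}\beta$ of a block boundary. Discard these zeros. To each block attach the weight $\varpi_n=\exp(\operatorname{dist}(n,\text{block})/4b)$.

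For zeros centered in the block, form the rows $2r_j/\varpi$ and the columns that represent $\varpi e_j$. Let $\hat\bR$ and $\hat\bE$ be the direct sums of these matrices over all blocks. By \eqref{canon}, $\hat\bR\hat\bE$ is the identity up to a negligible error. By \eqref{R2}, $\hat\bR\preceq\beta^{1/2}$. So the conclusion holds for $\hat\bE$.

By \eqref{R1}, the part of $\varpi e_j$ outside its block has norm $\prec e^{-\Lambda}\beta^{-1/2}$. Removing these parts is a perturbation $\preceq e^{-\Lambda}\beta^{-1/2}$. The resulting matrix has the same singular values as $\bE_x$ with each retained column truncated to its block. That truncation is a perturbation of the same size. All ranks discarded here are at most $CW/\Lambda$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Put $\boldsymbol\Delta=2\diag(\alpha_j(L)-\alpha_j(0))$. Since the $b_{jk}$ do not depend on $x$, \eqref{canon} gives, up to negligible errors,
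\begin{equation}\label{alg}
\bQ_LJ_W=\bQ_0,\qquad\bR_LJ_W=\bR_0-\boldsymbol\Delta\bQ_0,\qquad\bQ_L\bE_L=0,\qquad\bR_L\bE_L=1 .
\end{equation}
Let $\bQ^+$ be the pseudo-inverse of $\bQ_L$ after the small singular values in Lemma \ref{cond} are discarded. Then $\|\bQ^+\|\prec\beta^{1/2}$.

Take $t=t_1+\bE_Lt_2$ with $t_1$ in the range of $\bQ^+$. By \eqref{alg}, $\bQ^+\bQ_Lt=t_1$ and $\bR_L(1-\bQ^+\bQ_L)t=t_2$, up to negligible multiples of $|t_2|$. So the two ranges are independent. On their sum, the matrix
\[
\bQ^+\bQ_L+\bE_L\bR_L(1-\bQ^+\bQ_L)
\]
is the identity up to a negligible error. The sum has dimension at least $2n_g-CW/\Lambda$. Hence $n_g\le W+CW/\Lambda$, and by \eqref{ng} its expected codimension is $O(W/\Lambda)$.

Multiply this matrix by $J_W$ and use \eqref{alg}. The product has polynomial norm. So, up to thin and negligible matrices,
\[
J_W=-\bE_L\boldsymbol\Delta\bQ_0+\bQ^+\bQ_0+\bE_L\bR_0-\bE_L\bR_L\bQ^+\bQ_0 .
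\]
The last three terms are $\preceq w^{3/4}$ by Lemma \ref{collide}. Inserting \eqref{R4} and using $w\prec\ell_*$, we obtain
\begin{equation}\label{main}
J_W=4L\,\bE_L\,\diag\big((\kappa\,\partial v)(\zeta_j)\big)\,\bQ_0+\mathbf X,\qquad\mathbf X\preceq\ell_*^{7/8}.
\end{equation}
For good zeros, $|\kappa\,\partial v|$ is within a factor $\Lambda^C$ of $1/\beta$, by \eqref{kvb}. So the first term is $\preceq\ell$. By Lemma \ref{cond}, it has at least $n_g-CW/\Lambda$ singular values above $\Lambda^{-C}\ell$.

For $M\ge\Lambda W$, tile the ring by $\lfloor M/W\rfloor$ windows. Remove the columns of $J$ that lie outside the intervals $I_0$ or in discarded windows. Their expected number is $O(M/\Lambda)$. The other columns differ from those of $\bigoplus J_W$ by $O(e^{-d})$. Theorem \ref{thm2} now follows from \eqref{main} and Weyl's inequalities for singular values.\qed

\section{Spectral Efficiency from the Jacobian}\label{se}

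We first integrate the bounds of Theorem \ref{thm2}. There is an absolute $\delta>0$ such that, for $t\ge1$ and $M\ge((1+L)\beta t)^C$,
\begin{align}
\frac1M\ex\sum_{i\le2M}\log\Big(1+\frac{s_i^2}{(t\ell_*)^2}\Big)&\le Ct^{-\delta},\label{up}\\
\frac1M\ex\sum_{i\le M}\log s_i&\ge\log\ell-C\qquad\text{if }\ell\ge\tfrac12\log^2\beta .\label{down}
\end{align}

Indeed, for some small $\delta$, the expected fraction of $s_i$ above $r\ell_*$ is at most $Cr^{-\delta}$, for $1\le r\le r_1=((1+L)t)^{2/\delta}$. This handles the values up to $r_1\ell_*$ in \eqref{up}. Suppose that $k$ values exceed $r_1\ell_*$. If $\mathcal A(x)$ generates the linearized flow, then
\[
\sum_{i\le k}\log s_i\le\sqrt k\int_0^L\|\mathcal A(x)\|_{HS}\,dx,\qquad\ex\|\mathcal A(x)\|_{HS}^2\le CM .
\]
By Cauchy--Schwarz, these values contribute at most $C(1+L)r_1^{-\delta/2}=C/t$.

For \eqref{down}, the expected fraction of $s_i$ with $i\le M$ below $\ell/r$ is at most $Cr^{-\delta}$, for $1\le r\le\ell^\delta$. The values below $\ell^{1-\delta}$ are at least $1$, so they cost at most $C\ell^{-\delta^2}\log\ell\le C$.

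Let $J_k$ be $\mathcal J_k$ in real coordinates scaled by $1/\rho_n$. Then $\mathcal J_k=\rho(L)J_k\rho(kL/K)^{-1}$, where $\rho\ge1$ is diagonal and $\ex\log\rho_n^2=1/\beta$. Along the noiseless flow the field at every amplifier is white, so \eqref{up} and \eqref{down} apply between any two amplifiers.

\subsection{Lower Bound on the Penalty}

Since $\det\mathcal J_k=1$, Minkowski's determinant inequality gives $\Pi\ge0$, as in \cite{KM}. Also $\sum_k\mathcal J_k\mathcal J_k^T\ge1+\mathcal J_1\mathcal J_1^T$. Hence
\[
\Pi\ge\frac1M\ex\sum_{i\le M}\log s_i(J_1)-\log K-\frac1\beta .
\]
The matrix $J_1$ covers a distance of at least $L/2$. For $\ell\ge\log^2\beta$, \eqref{down} gives $\Pi\ge\log\ell-C\log K$.

\subsection{Upper Bound on the Penalty}

Put $\mathcal M_k=J_kJ_k^T$, $\mathcal S=\sum_k\mathcal M_k$ and $\tau=K^{1/\delta}\ell_*$. Split the space according to the upper and lower $M$ eigenvalues of $\mathcal M_1$. Fischer's inequality gives $\det\mathcal S\le\det\mathcal S_{++}\det\mathcal S_{--}$, and
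\[
\det\mathcal S_{++}\le\tau^{2M}\det(1+\tau^{-2}\mathcal S),\qquad
\det\mathcal S_{--}\le\frac{\tau^{2M}\det(1+\tau^{-2}\mathcal M_1^{-1/2}\mathcal S\mathcal M_1^{-1/2})}{\prod_{i\le M}s_i(J_1)^2}.
\]
The function $\log\det(1+\cdot)$ is subadditive on positive matrices. The eigenvalues of $\mathcal M_1^{-1}\mathcal M_k$ are the squared singular values of the Jacobian between amplifiers $1$ and $k$. So, by \eqref{up}, each of the two determinants on the right has expected logarithm at most $CM$. Therefore
\[
\Pi\le2\log\ell_*-\frac1M\ex\sum_{i\le M}\log s_i(J_1)+C\log K .
\]
If $\ell\ge\log^2\beta$, \eqref{down} gives $\Pi\le\log\ell+C\log K$. Otherwise the sum is nonnegative, and both $\Pi$ and $\log(1+\ell)$ lie in $[0,4\log\log\beta+C\log K]$. This proves Theorem \ref{thm1}.\qed

\section{Discussion and Outlook}\label{outlook}

For white input on the integrable lattice at low noise, the decline of the rate with power belongs to the channel, and no receiver can undo it. Equation \eqref{main} gives its cause. Noise perturbs the eigenvalues through $\bQ_0$. Propagation turns this into errors of position and phase through $L\kappa\,\partial v$, and $\bE_L$ returns these errors to the signal. At long distances, collisions enter the leading term through the effective velocity $v$, and what remains of them is of lower order.

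Several questions are open. Our error grows as $\log K$, so the theorem does not settle links whose number of amplifiers is proportional to their length. We do not know whether the term $\log\log\beta$ is needed near the peak. The input \eqref{white} is Gaussian only asymptotically, and we use its exact invariance. We have not treated the continuum equation \eqref{nls}, or a fixed noise level, where the permutation errors discussed in \cite{KM} appear. Finally, it would be interesting to know whether any other input can avoid the loss of $\frac12\log L$ at the peak.

\appendix

\section{The Low-Noise Limit}\label{applow}

Fix $M$. The flow preserves entropy and independent noise does not reduce it, so $h(V)\ge h(U)$. Conversely, $h(V)$ is at most the cross-entropy of $V$ with the law \eqref{white}. This tends to $h(U)$, because $\sum_n\log\rho_n^2$ is conserved and Lipschitz. Thus $h(V)\to h(U)=M(\log(\pi/\beta)+1+1/\beta)$.

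Let $Z_\epsilon$ be the difference between $V$ and the noiseless output, divided by $\epsilon$. Then $h(V|U)=2M\log\epsilon+h(Z_\epsilon|U)$. Almost surely $Z_\epsilon\to Z=\sum_k\mathcal J_k\nu_k$, where the $\nu_k$ are the unit noises. For $\epsilon\le1$, Gronwall's inequality bounds $\log(1+|Z_\epsilon|)$ by $\prod_n(1+|U_n|^2)$ times a polynomial in the $|\nu_k|$. This bound is integrable.

Because of the last amplifier, the conditional density $f_\epsilon$ of $Z_\epsilon$ is a mixture of unit Gaussians. It is at most $1$ and converges pointwise. Let $g\propto(1+|\cdot|)^{-2M-1}$ be a probability density. Then $\ex\log g(Z_\epsilon)$ converges by domination. Apply Fatou's lemma to the nonnegative functions $-f_\epsilon\log f_\epsilon$ and $f_\epsilon\log(f_\epsilon/g)-f_\epsilon+g$. This gives
\[
h(Z_\epsilon|U)\to h(Z|U)=M\log(\pi eK)+M\Pi ,
\]
and \eqref{low} follows.

\section{Proof of Lemma \ref{darboux}}\label{appdar}

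Here $z=e^{\lambda/2}$. Put $\tilde\sT_n=\sD_{n+1}\sT_n\sD_n^{-1}$ and $\tilde\sX_n=(\partial_x\sD_n+\sD_n\sX_n)\sD_n^{-1}$. These matrices satisfy the compatibility condition. Since $\det\sD$ depends on neither $n$ nor $x$, we have $\det\tilde\sT=1$ and $\operatorname{tr}\tilde\sX=0$.

Both are regular at $\lambda=\zeta$, because $\sD_n(\zeta)\psi_n=0$ for all $n$ and $x$. The symmetries $z\mapsto-z$ and $z\mapsto1/\bar z$ are common to $\sT$, $\sX$ and $\sD$, and they remove the other three poles. So $\tilde\sT$ and $\tilde\sX$ are Laurent polynomials in $z$ with these symmetries.

The leading terms of $\sD$ at $z=0$ and $z=\infty$ are diagonal. Hence $\tilde\sT_n$ has the form \eqref{lax}, with $\tilde\rho_n=\rho_na_n/a_{n+1}$. The coefficient of $z$ in the $(1,2)$ entry of $\sD_{n+1}\sT_n=\tilde\sT_n\sD_n$ gives the stated $\tilde u_n$.

For the same reason, the first row of $\tilde\sX_n$ is $i(\cosh\lambda+\tau_n,\ zp_n-z^{-1}q_n)$ with $\tau_n$ real. In the compatibility condition, the coefficients of $z^{\pm2}$ in the $(1,2)$ entry give $p_n=\tilde u_n$ and $q_n=\tilde u_{n-1}$. The $(1,1)$ entry then shows that $\tau_n-\operatorname{Re}(\tilde u_n\bar{\tilde u}_{n-1})$ does not depend on $n$.

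This difference is a fixed continuous function of $u_{n-1}$, $u_n$ and the direction of $\psi_n$. Its independence of $n$ is an identity valid for every sequence $u$. Continue $u$ by zero to the right. The direction of $\psi_n$ then tends to a coordinate axis, where $\sD$ is constant and diagonal and the difference vanishes. So it vanishes always. Thus $\tilde\sX$ has the form \eqref{lax}, and $\tilde u$ solves \eqref{al}.\qed

\section{Proof of Lemma \ref{lln}}\label{applln}

\emph{Comparison at a fixed distance.} Fix $x\in[0,L]$. Let $\psi^\circ,\phi^\circ$ solve the recursion for the white field $u(x)$, with $\psi_0^\circ=\chi_-$ and $\phi_W^\circ=\chi_+$. Lemma \ref{chain} applies to them. On $\cG$, constancy of the Wronskian bounds the angle between $\psi_n(x)$ and $\psi_n^\circ$ by
\[
e^{2W^{1/8}}/(|\psi_n(0)||\psi_n^\circ|).
\]
By \eqref{decay}, this is exponentially small on $[d,W-d]$, outside an event of exponentially small probability. The same holds for $\phi$.

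\emph{Part (c).} The directions of $\psi_n^\circ$ and $\phi_n^\circ$ are independent and have densities $\prec1$. So $\pr(\cG,\ \theta_n\le W^{-10})\prec W^{-20}$. On $\cG$, $\log(1/\theta_n)$ is at most $O_\prec(W)$ plus the logarithm of the inverse angle between $\psi_W(0)$ and $\chi_+$. Its $L^2$ norm is therefore at most $W^2$. Cauchy--Schwarz proves (c), in fact for all $n\in[d,W-d]$.

\emph{Part (a).} Let $\chi=\psi_{n+1}^-/|\psi_{n+1}^-|$ and $\sigma=|\chi_1|^2-|\chi_2|^2$. From \eqref{lax},
\[
\partial_xh_{n+1}=\sinh\eta\,\big[2\operatorname{Im}(e^{i\xi}\bar u_n\chi_1\bar\chi_2)-\sigma\sin\xi\big].
\]
By the comparison above, we may evaluate this expression and $y_n$ on $\psi^\circ$.

Let $\sigma^+$ be the analogue of $\sigma$ for $\psi_n^+$, so that $1/y_n=\cosh\eta-\sigma^+\sinh\eta$. Use $\psi_{n+1}^-=O_n\psi_n^+$ and average over $u_n$. The conditional means of $\sigma$ and $\bar u_n\chi_1\bar\chi_2$ are $\frac{\beta-1}{\beta+1}\sigma^+$ and $-\frac1{\beta+1}\sigma^+$. Hence
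\begin{equation}\label{current}
\partial_xh_{n+1}+v(h_{n+1}-h_n)=F(y_n)\sin\xi+\mu_n,\qquad F(y)=y^{-1}-\cosh\eta+\omega\log y .
\end{equation}
Here the $\mu_n$ are martingale differences with $|\mu_n|\prec|u_n|/\beta$. By the definition of $\omega$, $\langle F\rangle=0$. The terms of first order in $\log y$ nearly cancel, and \eqref{kvb} gives $\|F\|_\infty\prec\beta^{-2}$.

Average in the moving frame:
\[
\bar h(x)=\frac1m\int_{n+vx}^{n+vx+m}h_{\lfloor t\rfloor}(x)\,dt .
\]
Then $\partial_x\bar h$ is the average of \eqref{current} over $m$ sites, plus two boundary terms of mean size $\prec1/(\beta m)$. By \eqref{var} and the orthogonality of the $\mu_n$,
\[
\ex\,1_\cG|\partial_x\bar h|\prec\beta^{-2}\sqrt{\beta/m}+\beta^{-3/2}m^{-1/2}+(\beta m)^{-1}\prec\beta^{-2}w^{-1/2}.
\]
Integration over $x$ gives $\ell/\sqrt w\le\sqrt w$. At either distance, \eqref{var} shows that $h$ has slope $\kappa$ over $O(m)$ sites, with mean error $\prec\sqrt w$. Therefore
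\[
\ex\,1_\cG|h_{n'}(x)-h_n(0)-\Gamma|\prec\sqrt w .
\]

By \eqref{Ybound} and $\|Y^{-1}\|=\|Y\|$, the quantities $\log\|Y\|$ and $|h_{n'}(x)-h_n(0)|$ differ by at most
\[
\log(1/\theta_n(0))+\log(1/\theta_{n'}(x))+O_\prec(1).
\]
By (c), this has mean $\prec\log W\le\sqrt w$ on $\cG$. This proves (a).

\emph{Part (b).} Let $r=\varrho w^{-1/4}$. Let $f(\zeta)=\tilde\chi\wedge Y\chi$, for independent uniform unit vectors $\chi,\tilde\chi$. By (a), $\log|f|-\Gamma$ has mean size $\prec\sqrt w$ on $3D$. By \eqref{kvb}, $|\nabla^2\Gamma|\prec\beta^2w$. So $\Gamma$ differs from its affine approximation $\Gamma_0$ by $O_\prec(\sqrt w)$ on $3D$, and their gradients differ by $O_\prec(\beta w^{3/4})$.

The function $g=\log|f|-\Gamma_0$ is subharmonic. Any subharmonic function satisfies
\[
\avg_D|\nabla g|\le Cr^{-1}\avg_{3D}|g| .
\]
To see this, bound the Riesz mass on $2D$ by testing against a cutoff, and then use the Riesz decomposition there. Consequently,
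\[
\ex\,1_\cG\avg_D|f'/f-2\partial\Gamma|\prec\beta w^{3/4}.
\]
Now use $|f|\le\|Y\|$ and average over $\chi$ and $\tilde\chi$. The mean of $|\tilde\chi\wedge\mathbf A\chi|$ is at least $\|\mathbf A\|/C$ for every $2\times2$ matrix $\mathbf A$. Taking $\mathbf A=Y'-2(\partial\Gamma)Y$ proves (b).\qed

\end{document}
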